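# DOUBLE CONVERGENCE OF DISCRETE DISTRIBUTED MIXED ELLIPTIC OPTIMAL CONTROL PROBLEMS IN CONVEX POLYGONS WHEN THE PARAMETER GOES TO MINUS INFINITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $(P)$ be the distributed optimal control problem for the Poisson equation with a Dirichlet condition on a boundary portion $\Gamma_1$ and a Neumann condition on the rest. Let $(P_\alpha)$ be the problem with a Robin condition of coefficient $\alpha$ on $\Gamma_1$, and let $(P_h)$, $(P_{h\alpha})$ be their linear finite element approximations. Tarzia obtained a commutative diagram for these four problems, with a convergent diagonal, when $h\to0$ and $\alpha\to+\infty$. For fixed $h$ one also reaches $(P_h)$ when $\alpha\to-\infty$, and we ask whether the diagram holds from this side.

We answer this question for convex plane polygons and compatible Neumann data, with convergence understood in $L^2$. The diagram commutes if and only if the optimal state and control of $(P)$ belong to $H^{3/2}$. The diagonal converges on every regular family of triangulations if and only if they belong to $H^2$. For generic targets there are therefore three regimes, according as the largest angle at which the boundary condition changes is at most $\pi/2$, lies strictly between $\pi/2$ and $\pi$, or equals $\pi$. When $\Gamma_1$ is a segment inside one side and the rest of the boundary is insulated, we determine all the weak limit points of the optimal pairs of $(P_\alpha)$. Along resonant sequences they solve explicit control problems with one additional scalar unknown.

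## I. Introduction

This paper studies a family of mixed elliptic optimal control problems, and its finite element approximation, when the heat transfer coefficient is large and negative.

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon with boundary $\Gamma$. Let $\Gamma_1\neq\emptyset$ be a finite union of open arcs of $\Gamma$ with disjoint closures, and $\Gamma_2=\Gamma\setminus\overline{\Gamma}_1$. The points $O_j$ of $\overline\Gamma_1\cap\overline\Gamma_2$ are called *junctions*, and $\omega_j\in(0,\pi]$ is the interior angle at $O_j$. A junction is *flat* if $\omega_j=\pi$. The two systems are

$$-\Delta u=g\ \text{ in }\Omega;\qquad u=b\ \text{ on }\Gamma_1;\qquad -\partial_nu=q\ \text{ on }\Gamma_2, \tag{1}$$

$$-\Delta u=g\ \text{ in }\Omega;\qquad -\partial_nu=\alpha(u-b)\ \text{ on }\Gamma_1;\qquad -\partial_nu=q\ \text{ on }\Gamma_2, \tag{2}$$

where $b$ is a constant and $\alpha\in\mathbb R$. We put $H=L^2(\Omega)$, $V=H^1(\Omega)$ and $V_0=\{v\in V: v|_{\Gamma_1}=0\}$. We write $(\cdot,\cdot)$, $\|\cdot\|$ for the product and norm of $H$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|_{\Gamma_1}$ for those of $L^2(\Gamma_1)$. We also set

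$$a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx,\qquad a_\alpha(u,v)=a(u,v)+\alpha\langle u,v\rangle .$$

Throughout we assume that the flux does not by itself prevent $H^2$ regularity (for instance, $q=0$):

$$q=-\partial_nv_q\ \text{ on }\Gamma_2\quad\text{for some }v_q\in H^2(\Omega)\cap V_0. \tag{3}$$

Let $\{\tau_h\}$ be a regular (that is, shape-regular) family of triangulations having the junctions among their nodes. Let $V_h$ be the space of continuous piecewise linear functions, $V_{0h}=V_h\cap V_0$, and $\pi_h$ the nodal interpolation operator. Given $M>0$, $z_d\in H$ and a closed subspace $X\subset V$, we minimize

$$J(u,g)=\tfrac12\|u-z_d\|^2+\tfrac M2\|g\|^2$$

over the pairs $(u,g)\in(b+X)\times H$ such that

$$a_\alpha(u-b,v)=(g,v)-\int_{\Gamma_2}qv\,d\gamma,\qquad\forall v\in X. \tag{4}$$

The choices $X=V_0,\ V,\ V_{0h},\ V_h$ give the problems $(P)$, $(P_\alpha)$, $(P_h)$, $(P_{h\alpha})$. For $\alpha>0$ these are the problems of [21]. Minimizing over pairs, as in Lions' theory of singular systems [16], makes them uniquely solvable for every real $\alpha$, including the values at which (2) is not. The optimal pair of $(P)$ is denoted by $(u_{op},g_{op})$. *Convergence* of problems means strong convergence of the optimal pairs in $H\times H$. The adjoint states, which equal $-Mg$, then converge in $H$ too. The norm of $V$ cannot be used here (Remark 1).

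Gariboldi and Tarzia [9] proved that $(P_\alpha)\to(P)$ when $\alpha\to+\infty$. Tarzia [21] added the discrete problems and the double limit $(h,\alpha)\to(0,+\infty)$. His diagram has since been extended to simultaneous distributed and boundary controls [4] and to hemivariational inequalities [2]. In all these works $\alpha$ is positive.

In a fixed finite-dimensional space, a large negative penalty enforces a constraint as well as a positive one, and this is used in computational mechanics [1, 12]. For the Laplacian itself, the limit $\alpha\to-\infty$ has mostly been studied through the eigenvalues which escape to $-\infty$; see [13], and [3] for complex $\alpha$. Large coupling limits of operator sums without a sign condition are considered in [14]. To our knowledge, it has not been asked whether the diagram of [21] holds when $\alpha\to-\infty$. The difficulty is that $-\alpha$ then crosses the infinitely many eigenvalues of the sloshing (Steklov–Neumann) problem, so the state equation has no uniform stability estimate. Our main result is the following.

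**Theorem 1**

*Let $\Omega$ be a convex polygon, assume (3), and consider the diagram*

$$\begin{array}{ccc}
(P_\alpha)&\xrightarrow{\ \ \alpha\to-\infty\ \ }&(P)\\[2pt]
{\scriptstyle h\to0}\ \big\uparrow&\nearrow&\big\uparrow\ {\scriptstyle h\to0}\\[2pt]
(P_{h\alpha})&\xrightarrow{\ \ \alpha\to-\infty\ \ }&(P_h)
\end{array}$$

*(i) The two vertical limits and the lower one always hold.*

*(ii) The upper limit holds, so that the diagram commutes, if and only if $u_{op},g_{op}\in H^{3/2}(\Omega)$.*

*(iii) The diagonal limit $(h,\alpha)\to(0,-\infty)$ holds for every regular family of triangulations if and only if $u_{op},g_{op}\in H^2(\Omega)$. Otherwise it fails on some quasi-uniform family, along coefficients $\alpha_h$ of order $-1/h$.*

*(iv) Let $\omega=\max_j\omega_j$.*

- *If $\omega\le\pi/2$, the conditions in (ii) and (iii) hold for every $z_d$.*
- *If $\pi/2<\omega<\pi$, the condition in (ii) holds for every $z_d$, and the one in (iii) fails for every $z_d$ outside a closed affine hyperplane of $H$.*
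- *If $\omega=\pi$, both fail for every $z_d$ outside such a hyperplane.*

Thus, for negative coefficients, both iterated limits may exist and agree while the double limit does not exist. Theorem 13 describes what replaces $(P)$ in the simplest geometry with flat junctions.

Section II reduces the errors to a seminorm, called the defect. Section III treats the three unconditional limits and the defect of $H^2$ functions. Sections IV and V treat the upper and the diagonal limit. Section VI identifies the resonant limit problems.

## II. The Problems for a Real Parameter and Their Properties

Replacing $u$ and $z_d$ by $u-b$ and $z_d-b$, we assume from now on that $b=0$. The letters $c,C$ denote positive constants independent of $h$ and $\alpha$. For a closed subspace $X\subset V$ we define

$$G=\{(y,k)\in X\times H:\ a_\alpha(y,v)=(k,v)\ \ \forall v\in X\}.$$

When $X=V$ we write $G_\alpha$.

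**Lemma 2**

*Let $\alpha\in\mathbb R$.*

*(i) $G$ is closed in $H\times H$, $G^\perp=\{(-k,y):(y,k)\in G\}$, and*

$$\|y\|_V\le C(1+|\alpha|)(\|y\|+\|k\|),\qquad\forall (y,k)\in G. \tag{5}$$

*(ii) There is a unique optimal pair $(\bar u,\bar g)$. It satisfies $(\bar u-z_d,M\bar g)\in G^\perp$. Equivalently, $\bar p=-M\bar g$ belongs to $X$ and solves the adjoint equation $a_\alpha(\bar p,v)=(\bar u-z_d,v)$ for all $v\in X$.*

**Proof.** The trace inequality $\|v\|_{\Gamma_1}^2\le C\|v\|\|v\|_V$ gives (5). It also shows that $a_\alpha+\gamma(\cdot,\cdot)$ is coercive for a large $\gamma$. Let $\mathcal R:H\to H$ be the solution operator of this form on $X$. It is symmetric, and $G=\{(\mathcal Rf,f-\gamma\mathcal Rf):f\in H\}$. Hence $(-k,y)\perp G$ if and only if $y=\mathcal R(k+\gamma y)$, that is, $(y,k)\in G$. This proves (i).

Solving the coercive problem with right-hand side $-\int_{\Gamma_2}qv$ and taking $g=-\gamma u$ gives a pair satisfying (4). The admissible set is therefore a translate of $G$, and (ii) follows from the projection theorem. □

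For $v\in H$ and $L\in V'$ we define the *defect*

$$\delta(v,L)=\sup\big\{|L(y)-(k,v)|:\ (y,k)\in G,\ \|y\|^2+\|k\|^2\le1\big\}.$$

If $L=(f,\cdot)$ with $f\in H$, then by Lemma 2(i) the defect is the distance from $(v,f)$ to $G$. It thus measures graph convergence in the sense of [20, Section VIII.7].

**Lemma 3**

*For any $(u,g)\in H\times H$ put $L_1(y)=(g,y)-\int_{\Gamma_2}qy\,d\gamma$ and $L_2(y)=(u-z_d,y)$. Then, with constants depending only on $M$,*

$$\|\bar u-u\|+\|\bar g-g\|\ \asymp\ \delta(u,L_1)+\delta(-Mg,L_2).$$

**Proof.** Let $\hat u=\bar u-u$ and $\hat g=\bar g-g$. For $(y,k)\in G$, the state equation and Lemma 2(ii) give

$$L_1(y)-(k,u)=(k,\hat u)-(y,\hat g),\qquad L_2(y)+(k,Mg)=-(y,\hat u)-(k,M\hat g).$$

So the first defect $\delta_1$ is the norm of the projection of $(\hat u,\hat g)$ on $G^\perp$, and the second one $\delta_2$ is the norm of the projection of $(\hat u,M\hat g)$ on $G$. This bounds the defects by the error. Conversely, splitting the scalar product of these two vectors along $G^\perp$ and $G$ gives

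$$\|\hat u\|^2+M\|\hat g\|^2\le\delta_1\|(\hat u,M\hat g)\|_{H\times H}+\delta_2\|(\hat u,\hat g)\|_{H\times H}.\qquad\square$$

We now recall the regularity of the mixed problem. Near $O_j$ we use a coordinate $\zeta=x_1+ix_2=re^{i\theta}$ with $\theta=0$ on $\Gamma_1$ and $\theta=\omega_j$ on $\Gamma_2$. Fix $r_0$ such that the sets $\Omega\cap B(O_j,4r_0)$ are disjoint sectors of this form. Fix a smooth function $0\le\chi\le1$ equal to $1$ on $[0,r_0]$ and to $0$ on $[2r_0,\infty)$. For the junctions with $\omega_j>\pi/2$, and only for these, set

$$\lambda_j=\frac{\pi}{2\omega_j}\in[\tfrac12,1),\qquad S_j=\chi(r)\,r^{\lambda_j}\sin\lambda_j\theta .$$

Then $S_j\in H^s(\Omega)$ if and only if $s<1+\lambda_j$ [10, Section 1.4.5].

Let $A$ be the operator $-\Delta$ with the homogeneous boundary conditions of (1). By [11, Theorem 2.4.3] and the closed graph theorem, every $v\in D(A)$ has a unique decomposition

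$$v=v_0+\sum_jc_j(v)S_j,\qquad v_0\in H^2(\Omega)\cap V_0,\qquad \|v_0\|_{H^2}+\sum_j|c_j(v)|\le C\|Av\|. \tag{6}$$

In view of (3), both $u_{op}$ and $p_{op}=-Mg_{op}$ belong to $\mathcal W=(H^2\cap V_0)\oplus\operatorname{span}\{S_j\}$. For $v\in\mathcal W$ and $y\in V$, let

$$L_v(y)=(-\Delta v,y)+\int_{\Gamma_2}\partial_nv\,y\,d\gamma=a(v,y)-\langle\partial_nv,y\rangle. \tag{7}$$

The last pairing is continuous on $V$, because $\partial_nS_j=-\lambda_j\chi r^{\lambda_j-1}$ lies in $L^p(\Gamma_1)$ for $p<2$.

We write $\delta_\alpha(v)$ and $\delta_{h\alpha}(v)$ for $\delta(v,L_v)$ when $X=V$ and $X=V_h$ respectively. These are seminorms on $\mathcal W$. Let $E_\alpha$ and $E_{h\alpha}$ be the distances in $H\times H$ from the optimal pairs of $(P_\alpha)$ and $(P_{h\alpha})$ to that of $(P)$. Lemma 3 gives

$$E_\alpha\asymp\delta_\alpha(u_{op})+\delta_\alpha(p_{op}),\qquad E_{h\alpha}\asymp\delta_{h\alpha}(u_{op})+\delta_{h\alpha}(p_{op}). \tag{8}$$

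We need three more facts. First, applying (6) to $v=A^{-1}y$, for which $L_v(y)=\|y\|^2$, we get

$$\|y\|\le C\sup\big\{|L_v(y)|:v\in H^2\cap V_0,\ \|v\|_{H^2}\le1\big\}+C\sum_j|L_{S_j}(y)|,\qquad\forall y\in V. \tag{9}$$

Second, a partition of unity gives a smooth vector field $\mathbf n_*$ with $\mathbf n_*\cdot n=1$ on every side of $\Omega$. For $v\in H^2\cap V_0$, the function $w=\mathbf n_*\cdot\nabla v$ satisfies

$$w=\partial_nv\ \text{ on }\Gamma_1,\qquad\|w\|_V\le C\|v\|_{H^2}. \tag{10}$$

Third, for $X=V$ or $X=V_h$, consider the sloshing eigenpairs

$$\phi_l\in X,\qquad a(\phi_l,v)=\sigma_l\langle\phi_l,v\rangle\quad\forall v\in X,$$

with $\sigma_1\le\sigma_2\le\dots$ and with $\{\phi_l\}$ orthonormal in $L^2(\Gamma_1)$. Put $\mu_l=1+\sigma_l$. The functions $\mu_l^{-1/2}\phi_l$ form an $a_1$-orthonormal basis of the $a_1$-orthogonal complement of $X\cap V_0$ in $X$. So, for $y\in X$ and $y_l=\langle y,\phi_l\rangle$,

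$$y-\sum_l y_l\phi_l\in V_0,\qquad\sum_l\mu_ly_l^2\le a_1(y,y). \tag{11}$$

For $\alpha=-\sigma_l$ we have $(\phi_l,0)\in G$, and hence

$$\delta(v,L_v)\ge|L_v(\phi_l)|/\|\phi_l\|. \tag{12}$$

## III. The Unconditional Limits and the Defect of Regular Functions

**Lemma 4**

*When $h\to0$ we have $(P_h)\to(P)$, and $(P_{h\alpha})\to(P_\alpha)$ for each $\alpha\in\mathbb R$. For each $h$ we have $(P_{h\alpha})\to(P_h)$ when $|\alpha|\to\infty$.*

**Proof.** We apply Lemma 3 with $(u,g)$ the optimal pair of the limit problem. Let $(v,L)$ be either $(u,L_1)$ or $(-Mg,L_2)$.

In the first two limits, for $(y,k)$ in the discrete set $G$ and every $v_h\in X$,

$$L(y)-(k,v)=a_\alpha(v-v_h,y)-(k,v-v_h).$$

The defects tend to zero by (5) and the density of the finite element spaces.

In the third limit $v\in V_{0h}$, so $L(y)-(k,v)=L(y)-a(v,y)$. This functional of $y\in V_h$ vanishes on $V_{0h}$, and is therefore bounded by $C_h\|y\|_{\Gamma_1}$. On the unit ball of $G$ we have $|\alpha|\|y\|_{\Gamma_1}^2\le a(y,y)+1\le C_h$, which concludes the proof. □

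The next lemma is a form of the superapproximation argument of [18].

**Lemma 5**

*Let $\eta\in C^\infty(\overline\Omega)$ with $\partial_n\eta=0$ on $\Gamma$, and write $y^\eta=\pi_h(\eta y)$. Then*

$$|a(y^\eta,v)-a(y,v^\eta)|\le C\|y\|\|v\|_V,\qquad\forall y,v\in V_h .$$

**Proof.** Integration by parts gives

$$a(\eta y,v)-a(y,\eta v)=(y,\,2\nabla\eta\cdot\nabla v+v\Delta\eta).$$

On a triangle $T$ of diameter $h_T$ we have $\|\nabla(\eta v-v^\eta)\|_{L^2(T)}\le Ch_T\|v\|_{H^1(T)}$, and likewise for $y$. The two interpolation errors thus contribute at most $C\sum_Th_T\|y\|_{H^1(T)}\|v\|_{H^1(T)}$. We conclude with the inverse inequality $h_T\|y\|_{H^1(T)}\le C\|y\|_{L^2(T)}$. □

**Lemma 6**

*If $v\in H^2(\Omega)\cap V_0$, then $\delta_\alpha(v)\to0$ when $|\alpha|\to\infty$, and $\delta_{h\alpha}(v)\to0$ when $(h,|\alpha|)\to(0,\infty)$.*

**Proof.** Take a sequence of parameters as in the statement, and corresponding pairs $(y,k)$ in the unit ball of $G$. With $w$ as in (10),

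$$L_v(y)-(k,v)=[a(v,y)-(k,v)]-\langle w,y\rangle. \tag{13}$$

By (5), $y/\alpha$ is bounded in $V$. It tends to zero in $H$, hence weakly in $V$.

If $X=V$, the bracket vanishes and $\langle w,y\rangle=(k,w)/\alpha-a(y/\alpha,w)\to0$.

If $X=V_h$, let $w_h$ be the Scott–Zhang interpolant of $w$ [6]. Since $w_h\to w$ in $V$, the same identity gives $\langle w_h,y\rangle\to0$. Local trace, interpolation and inverse inequalities give

$$|\langle w-w_h,y\rangle|\le C\|\nabla w\|_{L^2(\{\operatorname{dist}(\cdot,\Gamma)<Ch\})}\|y\|\to0 .$$

The bracket in (13) equals $a(v-\pi_hv,y)-(k,v-\pi_hv)$, and its last term tends to zero.

It remains to treat $a(v-\pi_hv,y)$. Fix $\Omega'\Subset\Omega$ and $\eta\in C_c^\infty(\Omega)$ equal to $1$ near $\overline{\Omega'}$. By Lemma 5,

$$a(y^\eta,y^\eta)\le|(k,\pi_h(\eta y^\eta))|+C\|y^\eta\|_V\le C\|y^\eta\|_V .$$

So $y$ is bounded in $H^1$ on the union of the triangles which meet $\Omega'$. Using the inverse inequality on the other triangles, we get

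$$|a(v-\pi_hv,y)|\le C\sum_Th_T|v|_{H^2(T)}\|\nabla y\|_{L^2(T)}\le C_{\Omega'}h+C|v|_{H^2(\Omega\setminus\Omega')},$$

where the last constant does not depend on $\Omega'$. We let $h\to0$ and then let $\Omega'$ increase to $\Omega$. □

## IV. Convergence of the Optimal Control Problems $(P_\alpha)$ to $(P)$ when $\alpha\to-\infty$

We put $\beta=-\alpha$. We need a solution of the Robin–Neumann problem in a sector which grows like the singular function. The construction follows the classical method for the dock and sloping beach problems [7, 19]; see also [15]. We include it to obtain the exact form that we use.

**Lemma 7**

*Let $\pi/2<\omega\le\pi$, $\lambda=\pi/(2\omega)$ and $\Sigma=\{re^{i\theta}:r>0,\ 0\le\theta\le\omega\}$. There is a function $F$, holomorphic near $\Sigma$ and with $F'$ bounded on $\Sigma$, such that $U=\operatorname{Re}F$ satisfies $\partial_nU=U$ on $\theta=0$ and $\partial_nU=0$ on $\theta=\omega$. Moreover, for a constant $R$,*

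$$F(\zeta)=\begin{cases}-i\zeta^\lambda+Re^{i\zeta}+\tilde F_+(\zeta),&\theta\le\pi/2,\\ -i\zeta^\lambda+\tilde F_-(\zeta),&\theta\ge\pi/2,\end{cases}\qquad|\tilde F_\pm|+r|\tilde F_\pm'|+r^2|\tilde F_\pm''|\le C. \tag{14}$$

*If $\omega=\pi$, then $R=\sqrt{\pi/2}\,e^{3\pi i/8}$, and $F''=O(|\log r|)$ when $r\to0$.*

**Proof.** For $s\ge0$ let $\varrho(s)=\arg(1-is^{1/(2\lambda)}e^{-i\omega})\in[0,\pi)$, and let $\varrho(s)=0$ for $s<0$. Then $\varrho$ is locally Hölder continuous with exponent $1/(2\lambda)$. Near $+\infty$ it is a smooth function of $s^{-1/(2\lambda)}$, with limit $3\pi/2-\omega$. Define

$$\Lambda(\xi)=\frac1\pi\int_0^\infty\varrho(s)\Big(\frac1{s-\xi}-\frac1s\Big)ds,\qquad\operatorname{Im}\xi>0 .$$

By the Plemelj–Privalov theorem [17], $\Lambda$ is locally Hölder continuous up to the real axis with every exponent less than $1/(2\lambda)$. Moreover $\Lambda(0)=0$, $\operatorname{Im}\Lambda=\varrho$ on $\mathbb R$, and $\operatorname{Re}\Lambda=-(3/2-\omega/\pi)\log|\xi|+O(1)$ at infinity.

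On the sector $-\omega\le\arg t\le0$ put $\Psi(t)=\exp\Lambda(-t^{2\lambda})$. Then:

- $\Psi>0$ on $\arg t=0$, and $\Psi/(1-it)>0$ on $\arg t=-\omega$;
- $\Psi=1+O(|t|^{\kappa})$ at zero for every $\kappa<1$;
- $\Psi=O(|t|^{1-3\lambda})$ at infinity.

Let $c_\lambda^{-1}=\int_0^\infty t^{-\lambda-1}(1-e^{-t})\,dt$. For $\gamma\in[0,\omega]\setminus\{\pi/2\}$ and $|\theta-\gamma|<\pi/2$, set

$$\Phi(t)=c_\lambda\frac{t^{-\lambda-1}\Psi(t)}{t+i},\qquad F_\gamma(\zeta)=\int_0^{\infty e^{-i\gamma}}\Phi(t)(1-e^{-t\zeta})\,dt .$$

By Cauchy's theorem, two of these functions agree on their common domain when their rays lie on the same side of the pole $t=-i$. For $\gamma<\pi/2<\gamma'$ the residue theorem gives

$$F_{\gamma'}-F_\gamma=R(e^{i\zeta}-1),\qquad R=2\pi c_\lambda e^{i\pi\lambda/2}\Psi(-i).$$

So, for a real constant $c_0$, one holomorphic function is defined by $F=F_\gamma+c_0$ for $\gamma>\pi/2$ and $F=F_\gamma+R(e^{i\zeta}-1)+c_0$ for $\gamma<\pi/2$.

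Since $1-it=-i(t+i)$ and $\lambda\omega=\pi/2$, the function $t\Phi(t)$ is real on $\arg t=-\omega$. Hence $F$ is real on $\theta=\omega$, which gives the Neumann condition. For $\zeta>0$,

$$F_0+iF_0'=\int_0^\infty(1-it)\Phi(t)(1-e^{-t\zeta})\,dt+\int_0^\infty it\,\Phi(t)\,dt,$$

and the first integral is purely imaginary. The term $e^{i\zeta}$ contributes nothing to $F+iF'$. Thus $U-\partial_nU=\operatorname{Re}(F+iF')$ is constant on $\theta=0$, and we choose $c_0$ to make it vanish.

For the estimates we use $\gamma=\pi/4$ when $\theta\le\pi/2$, and $\gamma=\pi/4+\omega/2$ when $\theta\ge\pi/2$. In both cases $|e^{-t\zeta}|\le e^{-|t|r/\sqrt2}$. On these rays $t\Phi$ is integrable, so $F'$ is bounded. The function $\Phi+ic_\lambda t^{-\lambda-1}$ is also integrable, and

$$F_\gamma(\zeta)=-i\zeta^\lambda+\int_0^{\infty e^{-i\gamma}}\big(\Phi+ic_\lambda t^{-\lambda-1}\big)(1-e^{-t\zeta})\,dt .$$

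This gives (14).

If $\omega=\pi$, then $t^2\Phi=O(1/|t|)$ at infinity, which gives the bound for $F''$. Also $c_\lambda=1/(2\sqrt\pi)$ and $\varrho(s)=\arctan s$ for $s\ge0$, so that

$$\Lambda(i)=\frac1\pi\int_0^{\pi/2}x(i-\cot x)\,dx=\frac{i\pi}8-\frac{\log2}2 .$$

The value of $R$ follows. □

**Lemma 8**

*For $\alpha\le-1$ we have $\delta_\alpha(S_j)\le C|\alpha|^{1/2-\lambda_j}$.*

**Proof.** Let $S_j^\beta=\chi(r)\beta^{-\lambda_j}U(\beta\zeta)$, with $U$ given by Lemma 7 for $\omega=\omega_j$. Since $\chi$ is radial, $(S_j^\beta,-\Delta S_j^\beta)\in G_\alpha$. The difference $S_j^\beta-S_j$ is $\chi$ times a harmonic function, so its Laplacian is supported in $r_0\le r\le2r_0$. With $Q_j=\{0<x_1,x_2<2r_0\}\subset\Omega$, formula (14) gives

$$|S_j^\beta-S_j|\le C\beta^{-\lambda_j},\qquad|\Delta(S_j^\beta-S_j)|\le C\beta^{-\lambda_j}\big(1+\beta e^{-\beta x_2}\mathbf 1_{Q_j}\big). \tag{15}$$

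The distance from $(S_j,-\Delta S_j)$ to $G_\alpha$ is therefore at most $C\beta^{1/2-\lambda_j}$. □

**Lemma 9**

*If $S\neq0$ is a linear combination of the functions $S_j$ of the flat junctions, then $\limsup_{\alpha\to-\infty}\delta_\alpha(S)>0$.*

**Proof.** We use the sloshing eigenpairs for $X=V$.

*Step 1: $\mu_l\ge cl$.* For large $l$, cut $\Gamma_1$ into fewer than $l$ segments of length at most $C/l$. If $v\in V$ has zero mean on each of them, then

$$\|v\|_{\Gamma_1}^2\le Cl^{-1}|v|^2_{H^{1/2}(\Gamma)}\le Cl^{-1}a_1(v,v).$$

The claim follows from the min-max principle.

*Step 2: $\|\phi_l\|\le C\mu_l^{-1/2}$.* For $v\in H^2\cap V_0$, (7) and (10) give

$$|L_v(\phi_l)|=|\langle w,\phi_l\rangle|=\mu_l^{-1}|a_1(w,\phi_l)|\le C\mu_l^{-1/2}\|v\|_{H^2}.$$

Let $\beta=\sigma_l\ge1$. Then $(\Delta S_j^\beta,\phi_l)=0$, so $L_{S_j}(\phi_l)=(\Delta(S_j^\beta-S_j),\phi_l)$. In $Q_j$,

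$$\int_0^{2r_0}|\phi_l(x_1,x_2)|\,dx_1\le C\big(\|\phi_l\|_{\Gamma_1}+x_2^{1/2}\|\nabla\phi_l\|\big)=C\big(1+(\beta x_2)^{1/2}\big).$$

By (15) and $\lambda_j\ge1/2$, we get $|L_{S_j}(\phi_l)|\le C\beta^{-1/2}(1+\|\phi_l\|)$. We insert both bounds in (9) and absorb the term $\beta^{-1/2}\|\phi_l\|$ for large $l$.

*Step 3.* Put $f_l=L_S(\phi_l)=-\langle\partial_nS,\phi_l\rangle$. At a junction which occurs in $S$, take $y=\chi(r)\max(r,s)^{-1/2}$ with $s>0$ small. Then

$$|\langle\partial_nS,y\rangle|\ge c\log\tfrac1s,\qquad\|y\|_{\Gamma_1}^2+s\,a_1(y,y)\le C\log\tfrac1s .$$

By (11), this gives $|\sum f_ly_l|\ge c\log(1/s)$ and $\sum(1+s\mu_l)y_l^2\le C\log(1/s)$. The Cauchy–Schwarz inequality yields

$$\sum_l\frac{f_l^2}{1+s\mu_l}\ge c\log\frac1s .$$

If $lf_l^2\to0$, then by Step 1 the left side would be $o(\log(1/s))$. Hence $\limsup lf_l^2>0$. Steps 1 and 2 give $\|\phi_l\|^2\le C/l$, so $\limsup|f_l|/\|\phi_l\|>0$. We conclude by (12). □

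**Theorem 10**

*We have $E_\alpha\to0$ when $\alpha\to-\infty$ if and only if $u_{op},g_{op}\in H^{3/2}(\Omega)$.*

**Proof.** By Lemmas 6, 8 and 9, a function $v\in\mathcal W$ satisfies $\delta_\alpha(v)\to0$ if and only if its coefficients at all the flat junctions vanish. This is equivalent to $v\in H^{3/2}(\Omega)$. Now we use (8). □

**Remark 1.** Let $q=0$ and $z_d=\phi_l$. The optimal pair of $(P_{-\sigma_l})$ is then $(\phi_l,0)$. By Step 2, which holds with or without flat junctions, $\|\phi_l\|_V/\|\phi_l\|\to\infty$. By the uniform boundedness principle, there is a target whose optimal states are unbounded in $V$ when $\alpha\to-\infty$. This is why we work in $H$.

**Remark 2.** Let $A_\alpha$ be the Robin–Neumann Laplacian. For $q=0$ and $M=1$, the optimal pair of $(P_\alpha)$ satisfies $u+ig=(I-iA_\alpha)^{-1}z_d$. So, on a convex polygon, $A_\alpha\to A$ in the strong resolvent sense when $\alpha\to-\infty$ if and only if no junction is flat.

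**Remark 3.** Galkowski and Wang [8] show that Steklov eigenfunctions on curvilinear polygons need not decay superpolynomially into the interior. For the sloshing problem with a flat junction, the proof of Lemma 9 shows that $\phi_l/\|\phi_l\|$ does not even tend weakly to zero in $H$.

## V. Double Convergence of the Discrete Optimal Control Problems $(P_{h\alpha})$ to $(P)$ when $(h,\alpha)\to(0,-\infty)$

By Lemma 8, the continuous problem tolerates the singularities with $\lambda_j>1/2$. We now show that each singularity is detected by a discrete resonance on a suitable mesh.

**Lemma 11**

*Let $S=\sum c_jS_j\ne0$ and let $\{\tau_h\}$ be quasi-uniform. By subdividing a bounded number of triangles of each $\tau_h$, one obtains a quasi-uniform family $\{\tau_h'\}$ with the following property. For all small $h$ there is $\alpha_h\in[-C/h,-c/h]$ such that $\delta_{h\alpha_h}(S)\ge c$, the defect being computed on $\tau'_h$.*

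**Proof.** Let $\lambda=\min\{\lambda_j:c_j\ne0\}$. We number the junctions so that $\lambda_1=\lambda$ and $c_1\ne0$. Let $m\ge3$ be an integer and $N$ a multiple of $m$, both to be fixed later. In Steps 1–3 the constants are independent of $m$ and $N$ unless they carry the index $N$, and $h$ is small depending on $N$.

*Step 1: the meshes.* Cut into $N^2$ congruent triangles every triangle which meets one of the closed discs $\overline B(O_j,Nh)$ with $\lambda_j=\lambda$. In each other triangle which has acquired new nodes on its sides, join the barycentre to all the nodes of its boundary. At most $C_N$ triangles are modified. For fixed $N$ the new family is quasi-uniform, and its finite element space $V_h'$ contains $V_h$. Let $(\sigma_l,\phi_l)$ be the sloshing eigenpairs for $X=V_h'$. The inverse inequality gives $\sigma_l\le C_N/h$.

For $y\in V_h'$, let $Zy\in V_h'$ agree with $y$ at the nodes of $\overline\Gamma_1$ and vanish at the other nodes. If $y$ vanishes at the nodes of $\overline\Gamma_1$ which belong to modified triangles, then $Zy$ is supported in unmodified triangles. By scaling,

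$$\|\nabla Zy\|^2\le\frac{C_0}{4h}\|y\|_{\Gamma_1}^2, \tag{16}$$

with $C_0$ independent of $N$. If $y$ is a combination of the $\phi_l$, it is $a$-orthogonal to $V_h'\cap V_0$, so $a(y,y)\le a(Zy,Zy)$. By the min-max principle, *at most $C_N$ eigenvalues exceed $C_0/h$.*

*Step 2: upper bounds.* For $y=\sum y_l\phi_l$ put

$$[y]^2=\sum_l(\mu_l+h^{-2}\mu_l^{-1})\,y_l^2 .$$

Then $\|y\|_V+h^{-1/2}\|y\|_{\Gamma_1}\le C[y]$. Let $w\in V$ and let $w_h\in V_h$ be its Scott–Zhang interpolant. Using (11) for $w_h$, and $\|w-w_h\|_{\Gamma_1}\le Ch^{1/2}\|w\|_V$, we get

$$|\langle w,y\rangle|\le Ch\|w\|_V[y]. \tag{17}$$

For $v\in\mathcal W$ and every $v_h\in V_h'\cap V_0$,

$$L_v(y)=a(v-v_h,y)-\langle\partial_nv,y\rangle. \tag{18}$$

Taking for $v_h$ the interpolant of $v$ on $\tau_h$, we claim that

$$|L_v(y)|\le Ch\|v\|_{H^2}[y]\quad(v\in H^2\cap V_0),\qquad|L_{S_j}(y)|\le Ch^{\lambda_j}[y]. \tag{19}$$

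The first bound follows from (10) and (17). For the second one, $\|S_j-\pi_hS_j\|_V\le Ch^{\lambda_j}$. We apply (17) to $w=\chi\max(r,h)^{\lambda_j-1}$, whose norm in $V$ is at most $Ch^{\lambda_j-1}$. The rest of the flux is controlled by the scaled trace inequality

$$\int_0^hr^{\lambda_j-1}|y(r,0)|\,dr\le Ch^{\lambda_j}\big(\|\nabla y\|+h^{-1/2}\|y\|_{\Gamma_1}\big).$$

*Step 3: a large eigenvalue detects $S$.* We first construct $S_h\in V_h'\cap V_0$ with

$$\|S-S_h\|_V\le CN^{\lambda-1}h^\lambda. \tag{20}$$

If $\lambda_j=\lambda$, let $\eta=\chi(2r_0r/(Nh))$. We interpolate $\eta S_j$ on the small congruent triangles, with error at most $C(h/N)^\lambda$. We interpolate $(1-\eta)S_j$ on $\tau_h$, with error at most $Ch(Nh)^{\lambda-1}$. If $\lambda_j>\lambda$, interpolation on $\tau_h$ has error $o(h^\lambda)$. Since $\lambda\ge1/2$, (20) follows.

Let $T_0\in\tau_h$ be the triangle having a side in $\overline\Gamma_1$ which starts at $O_1$. Call the length of this side $m\rho$, so that $\rho\asymp h/m$. In the subdivision of $T_0$ into $m^2$ congruent triangles, take the hat functions of the nodes of $\Gamma_1$ at distances $\rho$ and $2\rho$ from $O_1$. Let $y$ be their difference, extended by zero. It belongs to $V_h'$ because $m$ divides $N$, and it has zero mean on $\Gamma_1$. By scaling, and because $r^{\lambda-1}$ is strictly decreasing,

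$$\|y\|_V\le C,\qquad|\langle y,v\rangle|\le C\rho\|v\|_V\quad\forall v\in V,\qquad|\langle\partial_nS,y\rangle|\ge c\rho^\lambda .$$

By (11) and Bessel's inequality,

$$\sum_l\mu_ly_l^2\le C,\qquad\sum_l\mu_l^{-1}y_l^2\le C\rho^2 .$$

Write $\sum y_l\phi_l=y'+y''$, where $y'$ contains the terms with $\sigma_l\le C_0/h$. Then $[y']\le C\rho/h\le C/m$. We apply (18) and (20) to $y'+y''$, and (19) to $y'$, and obtain

$$|L_S(y'')|\ge\big(cm^{-\lambda}-CN^{\lambda-1}-Cm^{-1}\big)h^\lambda .$$

Since $\lambda<1$, we can fix first $m$ and then $N$ so that the factor in parentheses is positive. From now on the constants may depend on $m$ and $N$.

The sum $y''$ has a bounded number of terms, and each of its coefficients satisfies $|y_l|\le Ch^{1/2}$. Hence some eigenpair $(\sigma,\phi)$ satisfies

$$C_0/h<\sigma\le C/h,\qquad|L_S(\phi)|\ge ch^{\lambda-1/2}. \tag{21}$$

*Step 4: $L_{S_j}(\phi)=o(\|\phi\|)$ if $\lambda_j<\lambda$.* Let $y=\phi/\|\phi\|$. Let $\eta$ be smooth and radial about $O_j$, equal to $1$ for $r\le3r_0$ and supported in $r<4r_0$. For small $h$, no triangle near its support has been modified. For $v\in V_h'$ we have $a_{-\sigma}(y,v^\eta)=0$ and

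$$\sigma|\langle y^\eta,v\rangle-\langle y,v^\eta\rangle|\le C\sigma h\|y\|_{\Gamma_1}\|v\|_{\Gamma_1}\le C\sigma^{1/2}\|v\|_{\Gamma_1},$$

because $\|y\|_{\Gamma_1}\le Ch^{-1/2}$. Together with Lemma 5 on $\tau_h'$, this gives

$$|a_{-\sigma}(y^\eta,v)|\le C\,a_\sigma(v,v)^{1/2}.$$

We reverse the sign of the boundary values, as in the T-coercivity method [5], by taking $v=y^\eta-2Zy^\eta$. By (16),

$$a_{-\sigma}(y^\eta,v)=a_\sigma(y^\eta,y^\eta)-2a(y^\eta,Zy^\eta)\ge\tfrac12a_\sigma(y^\eta,y^\eta),\qquad a_\sigma(v,v)\le Ca_\sigma(y^\eta,y^\eta).$$

Thus $a_\sigma(y^\eta,y^\eta)\le C$. So $y^\eta$ is bounded in $V$, and its weak limits when $h\to0$ lie in $V_0$. By (18),

$$L_{S_j}(y)=a(S_j-\pi_hS_j,y^\eta)-\langle\partial_nS_j,y^\eta\rangle\to0 .$$

*Step 5: conclusion.* We have $[\phi]\le Ch^{-1/2}$. In (9) we use (19) for the regular term and for the junctions with $\lambda_j\ge\lambda$, and Step 4 for the other junctions. This gives

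$$\|\phi\|\le Ch^{\lambda-1/2}+o(\|\phi\|).$$

By (12) and (21), the lemma holds with $\alpha_h=-\sigma$. □

**Theorem 12**

*(i) If $u_{op},g_{op}\in H^2(\Omega)$, then $E_{h\alpha}\to0$ when $(h,\alpha)\to(0,-\infty)$, on every regular family and without any relation between $h$ and $\alpha$.*

*(ii) Otherwise, every quasi-uniform family can be changed, by subdividing a bounded number of triangles of each mesh, into a quasi-uniform family on which $\liminf_{h\to0}E_{h\alpha_h}>0$ for some $\alpha_h\asymp-1/h$.*

**Proof.** Part (i) follows from (8) and Lemma 6. In case (ii), one of the functions $u_{op},p_{op}$ has the form $v=v_0+S$ with $v_0\in H^2\cap V_0$ and $S\neq0$. On the family given by Lemma 11, Lemma 6 yields

$$\delta_{h\alpha_h}(v)\ge\delta_{h\alpha_h}(S)-\delta_{h\alpha_h}(v_0)\ge c-o(1),$$

and we use (8) again. □

**Remark 4.** If $u_{op}$ or $g_{op}$ is not in $H^{3/2}(\Omega)$, the double convergence fails on every regular family. This follows from Theorem 10, Lemma 4 and a diagonal choice of the parameters.

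**Proof of Theorem 1.** Parts (i), (ii) and (iii) are Lemma 4, Theorem 10 and Theorem 12. The positive assertions of (iv) follow from (3) and (6).

For the negative ones, let $O_j$ have the largest angle $\omega>\pi/2$. The map $z_d\mapsto c_j(p_{op})$ is continuous and affine. It is not constant, because every $p\in D(A)$ is an optimal adjoint state: take $g=-p/M$, the corresponding state $u$, and $z_d=u-Ap$. Its zero set is thus a closed affine hyperplane. Outside it $g_{op}\notin H^2(\Omega)$, and $g_{op}\notin H^{3/2}(\Omega)$ if $\omega=\pi$. □

## VI. Limit Problems of the Family $(P_\alpha)$ along Resonant Sequences

In this section $b=0$, $q=0$, $\Omega\subset\{x_2>0\}$ and $\Gamma_1=(0,\ell)\times\{0\}$, with both junctions flat. The local coordinates are $\zeta_1=x_1+ix_2$ and $\zeta_2=\ell-x_1+ix_2$. We write $\zeta_j=r_je^{i\theta_j}$ and $s_j^\pm=r_j^{\pm1/2}\sin(\theta_j/2)$.

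For $\epsilon=\pm1$ define the dual singular function

$$\psi_\epsilon=\chi(r_1)s_1^-+\epsilon\,\chi(r_2)s_2^-+v_\epsilon\in H\setminus V,$$

where $v_\epsilon\in D(A)$ is determined by $\Delta\psi_\epsilon=0$. Green's formula outside small half-discs about the junctions gives the classical coefficient formula [11, Section 2.5]

$$(g,\psi_\epsilon)=\tfrac\pi2\big(c_1(A^{-1}g)+\epsilon\,c_2(A^{-1}g)\big),\qquad\forall g\in H. \tag{22}$$

We put $\tau_\epsilon=\frac\pi2(c_1(v_\epsilon)+\epsilon c_2(v_\epsilon))$.

**Theorem 13**

*In the above setting, let $z_d\in H$ and let $\beta=-\alpha\to+\infty$ along a sequence. Write*

$$\beta\ell=\frac\pi4+m\pi+\vartheta,\qquad m\in\mathbb N,\quad|\vartheta|\le\frac\pi2,\quad\epsilon=(-1)^m .$$

*(i) If $\beta|\vartheta|\to\infty$, then $(P_\alpha)\to(P)$.*

*(ii) Suppose that $\epsilon$ is constant and $\beta\vartheta\to\nu\in\mathbb R$. Put $\tau=\pi\nu+\tau_\epsilon$, and let $(g^*,d^*)$ be the unique minimizer on $H\times\mathbb R$ of*

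$$J^*(g,d)=\frac12\|A^{-1}g+d\psi_\epsilon-z_d\|^2+\frac M2\|g\|^2+\frac{\pi\ell}4d^2+\frac M{\pi\ell}\big((g,\psi_\epsilon)+\tau d\big)^2 .$$

*Then the optimal pair of $(P_\alpha)$ converges weakly in $H\times H$ to $(A^{-1}g^*+d^*\psi_\epsilon,\ g^*)$, and the optimal cost converges to $J^*(g^*,d^*)$.*

Every sequence has a subsequence of type (i) or (ii), and every pair $(\epsilon,\tau)$ occurs. So the theorem lists all the weak limit points.

**Proof.** *Step 1: elements of $G_\alpha$.* Let $\eta(x_1)$ be smooth, equal to $0$ near $(-\infty,0]$ and to $1$ near $[\ell,\infty)$. Let $\chi_0$ be smooth, equal to $1$ near $\overline\Gamma_1$, independent of $x_2$ for small $x_2$, and zero near the sides of $\Omega$ which do not contain $\Gamma_1$. Put $\chi_1=\chi_0(1-\eta)$ and $\chi_2=\chi_0\eta$. With $F$ from Lemma 7 for $\omega=\pi$, and bounded real numbers $c_j,d_j$, define

$$Y=\sum_{j=1}^2\chi_j\operatorname{Re}\big[c_j\beta^{-1/2}F(\beta\zeta_j)-2d_j\beta^{1/2}F'(\beta\zeta_j)\big],\qquad Y^0=\sum_{j=1}^2\chi_j(c_js_j^++d_js_j^-).$$

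The tangential derivative $\operatorname{Re}F'$ satisfies the same boundary conditions as $\operatorname{Re}F$, and it is locally in $H^1$. Hence $(Y,-\Delta Y)\in G_\alpha$.

We insert (14) in $Y$. The remainders $\beta^{-1/2}\tilde F_\pm(\beta\zeta_j)$ and $\beta^{1/2}\tilde F_\pm'(\beta\zeta_j)$ are $O(\beta^{-1/2})$, together with their gradients, away from the junctions. They are dominated by $Cr_j^{-1/2}$ in $\Omega$, so they tend to zero in $H$. The wave terms are confined to the strip $0\le x_1\le\ell$, and they are exponentially small where $\chi_0\ne1$. Put

$$B_1=\frac{c_1}\beta-2id_1,\qquad B_2=-\epsilon e^{-i\vartheta}\Big(\frac{c_2}\beta+2id_2\Big),\qquad\mathcal E=\sqrt{\frac{\pi\beta}2}\;e^{i(\beta\zeta_1+3\pi/8)}\,\mathbf 1_{\{0<x_1<\ell\}} .$$

The wave term with index $j$ is $\chi_j\operatorname{Re}(B_j\mathcal E)$. For $j=2$ this follows by conjugation, since $e^{-i(\beta\ell+3\pi/4)}=-\epsilon e^{-i\vartheta}$. Only the terms containing derivatives of the $\chi_j$ contribute to $\Delta Y$. Therefore, in $H$,

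$$\begin{aligned}Y&=Y^0+\operatorname{Re}\big[((1-\eta)B_1+\eta B_2)\mathcal E\big]+o(1),\\ -\Delta Y&=-\Delta Y^0-\operatorname{Re}\big[(2i\beta\eta'+\eta'')(B_2-B_1)\mathcal E\big]+o(1).\end{aligned} \tag{23}$$

*Step 2: proof of (i).* Given $c_1,c_2$, the equation $B_1=B_2$ is a real linear system for $d_1,d_2$. Its solution is $O(1/(\beta|\sin\vartheta|))$, and so tends to zero. By (23), $\delta_\alpha(\chi_js_j^+)\to0$ for $j=1,2$. Since $\chi_js_j^+-S_j\in H^2\cap V_0$, Lemma 6 and (8) give (i).

*Step 3: the limit graph in case (ii).* Put $\kappa=\sqrt{\pi\ell/2}$ and

$$W_\beta=2\sqrt{\beta/\ell}\;e^{-\beta x_2}\sin(\beta x_1+3\pi/8)\,\mathbf 1_{\{0<x_1<\ell\}},$$

so that $\operatorname{Re}(-2i\mathcal E)=\kappa W_\beta$. We have $W_\beta\rightharpoonup0$ in $H$ and $\|W_\beta\|\to1$. So the maps $I_\beta(u,s)=u+sW_\beta$, from $\mathcal H=H\times\mathbb R$ to $H$, preserve scalar products in the limit.

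Let $G^*\subset\mathcal H\times\mathcal H$ consist of the pairs

$$\mathbf u=(A^{-1}g+d\psi_\epsilon,\ \kappa d),\qquad\mathbf g=\big(g,\ -\kappa^{-1}[(g,\psi_\epsilon)+\tau d]\big),\qquad(g,d)\in H\times\mathbb R .$$

We claim that

$$\operatorname{dist}\big((I_\beta\mathbf u,I_\beta\mathbf g),G_\alpha\big)\to0,\qquad\forall(\mathbf u,\mathbf g)\in G^*. \tag{24}$$

Take $c_j=c_j(A^{-1}g+dv_\epsilon)$, $d_1=d$ and $d_2=\epsilon d$. Then $v=A^{-1}g+d\psi_\epsilon-Y^0$ belongs to $D(A)\cap H^2$. By Lemma 6, the distance from $(v,-\Delta v)$ to $G_\alpha$ tends to zero. By (22),

$$\beta(B_2-B_1)\to-\Theta,\qquad\Theta=c_1+\epsilon c_2+2\nu d=\tfrac2\pi\big[(g,\psi_\epsilon)+\tau d\big].$$

So (23) gives

$$v+Y=I_\beta\mathbf u+o(1),\qquad-\Delta(v+Y)=g-\kappa\Theta\,\eta'W_\beta+o(1).$$

On the other hand, $I_\beta\mathbf g=g-\kappa\Theta\ell^{-1}W_\beta$. The upper limit of the distance in (24) is therefore at most $C|\Theta|\,\|\eta'-1/\ell\|_{L^2(0,\ell)}$, with $C$ independent of $\eta$. This can be made arbitrarily small by the choice of $\eta$, which proves (24).

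*Step 4: proof of (ii).* Let $\mathbf u'=(u',\kappa d')$ and $\mathbf g'=(g',\xi')$. Varying $g$ and $d$ separately, we see that $(-\mathbf g',\mathbf u')\perp G^*$ if and only if

$$u'=A^{-1}g'+d'\psi_\epsilon,\qquad\kappa\xi'=-(g',\psi_\epsilon)-\tau d',$$

that is, if and only if $(\mathbf u',\mathbf g')\in G^*$. In particular $G^*$ is closed.

With $\mathbf z=(z_d,0)$, the functional $J^*$ is the restriction to $G^*$ of $\frac12\|\mathbf u-\mathbf z\|_{\mathcal H}^2+\frac M2\|\mathbf g\|_{\mathcal H}^2$. It has a unique minimizer $(\mathbf u^*,\mathbf g^*)$, and the optimality condition reads $(-M\mathbf g^*,\mathbf u^*-\mathbf z)\in G^*$.

We apply Lemma 3 with $(u,g)=(I_\beta\mathbf u^*,I_\beta\mathbf g^*)$. Both defects are distances of the form (24), so they tend to zero. The optimal pair of $(P_\alpha)$ is therefore $(I_\beta\mathbf u^*,I_\beta\mathbf g^*)+o(1)$ in $H\times H$. Both assertions of (ii) follow. □

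**Remark 5.** The last two terms of $J^*$ are the costs of a surface wave in the state and in the control. These waves disappear in the weak limit, but the wave in the state leaves the term $d^*\psi_\epsilon$, which has infinite Dirichlet energy if $d^*\ne0$. Differentiating $J^*$ at $(g_{op},0)$ shows that the limit in (ii) is the optimal pair of $(P)$ if and only if $(g_{op},\psi_\epsilon)=(u_{op}-z_d,\psi_\epsilon)=0$.

## Conclusions

On convex polygons, and under the compatibility condition (3), two different regularity thresholds govern the limit $\alpha\to-\infty$. The $H^{3/2}$ regularity of the optimal pair of $(P)$ is necessary and sufficient for the diagram to commute. Its $H^2$ regularity is necessary and sufficient for the double convergence on all regular families of triangulations. The first threshold comes from sloshing modes excited at flat junctions, and the second from discrete modes created by refining a bounded number of triangles. For a single segment with flat ends and an otherwise insulated boundary, the weak limit points are the solution of $(P)$ and the solutions of two explicit one-parameter families of control problems. Nonconvex polygons and higher dimensions are not treated here.
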